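\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Version Age in Clustered Gossip Networks\\by Counting Missing Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the version age scaling laws of Buyukates, Bastopcu and Ulukus for clustered gossip networks. The setting is theirs: $n$ users, independent Poisson updates with fixed positive rate budgets, and cluster sizes chosen by the designer. The version age of a node counts the versions that have yet to reach it, so its average is the version generation rate times the mean time for one rumor to reach the node. This time is additive over levels, and each level is bounded in a few lines. With suitable sizes, disconnected, ring and fully connected clusters give average version ages of $O(\sqrt n)$, $O(n^{1/3})$ and $O(\log n)$. With a ring of cluster heads, they give $O(n^{1/3})$, $O(n^{1/4})$ and $O(\log n)$. For fixed $h$, an $h$-level hierarchy of rings gives $O(n^{1/(2h)})$. The proof uses no recursion over subsets, time reversal or tail estimate. We also obtain an exact sum for fully connected clusters, and show that with equal-sized clusters none of these orders can be improved for the users at the last level.
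\end{abstract}

\section{Introduction}

Age of information \cite{Kaul12} measures the freshness of a monitor's data by the time since that data was generated. When the source changes only at discrete instants, it is natural to count the changes that the monitor has missed instead. This count is the \emph{version age} \cite{Yates21,Abolhassani21}.

Reference \cite{Yates21} studies version age in networks whose nodes relay updates to each other by gossiping. It uses stochastic hybrid systems (SHS) to derive a recursion over subsets of nodes. For $n$ nodes, the average version age is then shown to be of order $\log n$ in a fully connected network, and is observed numerically to be of order $\sqrt n$ in a ring. Much of the later work builds on this recursion; see the survey \cite{Survey}.

Buyukates, Bastopcu and Ulukus \cite{BBU} show that grouping the nodes into clusters improves the scaling for sparse topologies. Their main result is the set of laws in Table~\ref{tab:main}, which are \cite[Theorems~2--7, 9, 10]{BBU}. Their proof specializes the SHS recursion and unrolls it for each topology. For rings, the resulting products are approximated by a Gaussian integral. For fully connected clusters, the recursion is bounded through changes of variables, assuming that two of the rates are equal.

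More recently, Maranzatto and Michelen \cite{MM} have shown that the age in a Poisson gossip network is distributed as a first passage percolation time. They reverse time and couple the reversed process with Dijkstra's algorithm. They then use tail estimates to bound the age when the source updates every node directly, which gives order $\sqrt n$ for a ring. Their representation is used in \cite{MU} to derive the subset recursion without SHS.

In this work, we prove all of Table~\ref{tab:main} from the definition of version age. We regard each version as a customer who waits until the node holds that version or a newer one. The version age is then the number of waiting customers, and each waiting time is distributed as the delay of a single rumor. Hence, as in Little's law \cite{Little},
\begin{align*}
\text{average version age}=\text{version generation rate}\times\text{mean rumor delay}.
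\end{align*}
One paragraph proves this identity, including the existence of the limiting average. It takes the place of the SHS analysis in \cite{Yates21,BBU} and of the reversal and coupling in \cite{MM}. What remains is to add up means of exponential random variables.

Several ingredients have precedents. The identity itself is also a consequence of \cite[Theorem~2]{MM}; our contribution is its direct proof and the short route from it to Table~\ref{tab:main}. Reference \cite{SMU} follows an update forward in time and counts the versions generated meanwhile, to get a high-probability upper bound. Our ring bound waits for an update to land nearby and then walks it to the node, as is done in \cite{MM,SU26}. Our treatment of fully connected clusters uses the decomposition into exponential phases found in \cite{Janson}. Additivity of age over hops is known for line and tree networks \cite{Yates20,KU}, and \cite{BBU} observes approximate additivity for clusters with gossip. None of these results is assumed below.

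\begin{table}[t]
\small\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & disconnected & ring & fully connected\\ \hline
disconnected cluster heads & $O(\sqrt n)$ & $O(n^{1/3})$ & $O(\log n)$\\ \hline
ring of cluster heads & $O(n^{1/3})$ & $O(n^{1/4})$ & $O(\log n)$\\ \hline
$h$-level hierarchy, $h$ fixed & $-$ & $O(n^{1/(2h)})$ & $-$\\ \hline
\end{tabular}
\caption{Average version age of a user for fixed positive rates and suitably chosen cluster sizes. Columns give the topology inside a cluster.}
\label{tab:main}
\end{table}

Section~\ref{sec:model} describes the model. Sections~\ref{sec:comm}, \ref{sec:heads} and \ref{sec:hier} prove the three rows of Table~\ref{tab:main}. Section~\ref{sec:exact}, which is not needed for that proof, recovers the recursions and leading constants of \cite{BBU} and gives matching lower bounds. Section~\ref{sec:conc} concludes.

\section{System Model and the Age Metric}\label{sec:model}

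A source $s$ generates versions $1,2,\ldots$ according to a Poisson process $N_s(t)$ of rate $\lambda_e$. In a finite network, each directed link $(i,j)$ fires according to a Poisson process of rate $\lambda_{ij}$. All these processes are independent. Node $j$ holds version $N_j(t)$, with $N_j(0)=0$, and replaces $N_j$ by $\max\{N_i,N_j\}$ when $(i,j)$ fires. For a nonempty set $S$ of nodes, the version age and its limiting average are
\begin{align}
\Delta_S(t)=N_s(t)-\max_{i\in S}N_i(t),\qquad \Delta_S=\lim_{t\to\infty}\E[\Delta_S(t)].
\end{align}
We write $\Delta_v$ for $\Delta_{\{v\}}$. In particular, $\Delta_s=0$.

A \emph{$(k,\mu,\gamma)$-cluster} is a set of $k$ nodes that receives outside updates from only one node, its \emph{parent}. The parent updates each member at rate $\mu/k$. Inside, the cluster is disconnected, a uni-directional or bi-directional ring, or fully connected. A member that has neighbors in the cluster divides a gossip rate $\gamma$ equally among them. The three networks of \cite{BBU} are built from such clusters.
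\begin{enumerate}
\item \emph{Disconnected cluster heads.} The source is the parent of a disconnected cluster of $m$ heads with $\mu=\lambda_s$. Each head is the parent of a $(k,\lambda_c,\lambda)$-cluster of users.
\item \emph{Connected cluster heads.} The heads form an $(m,\lambda_s,\lambda_{ca})$-ring below the source. Each head is the parent of a $(k,\lambda_{cb},\lambda)$-cluster of users, where $\lambda_{ca}+\lambda_{cb}=\lambda_c$.
\item \emph{Hierarchy.} Level $1$ is a ring of $k_1$ users below the source, with $\mu=\lambda_s$. For $i<h$, each user at level $i$ is the parent of a ring of $k_{i+1}$ users, with $\mu=\lambda_b$. The gossip rate is $\lambda_a$ at levels $i<h$ and $\lambda=\lambda_a+\lambda_b$ at level $h$.
\end{enumerate}

The rates named in this list and $\lambda_e$ are positive constants, and $n$ is the number of users. In the first two networks, \cite{BBU} takes $n=mk$. To cover every $n$, we split the users into $m\le n$ clusters as evenly as possible and let $k=\lceil n/m\rceil\le 2n/m$ be the largest size. This is the model of \cite{BBU} whenever $m$ divides $n$.

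\section{Version Age with Community Structure}\label{sec:comm}

Suppose that at time $0$ only the source knows a rumor, and that a link passes the rumor on whenever it fires and its sender is informed. Let $T_S$ be the first time that some node of $S$ is informed. Similarly, the \emph{delay} $D$ of a cluster is the mean time until a given member is informed, when initially the parent is informed and no member is. By symmetry, $D$ is the same for all members.

\begin{theorem}\label{thm:count}
For every nonempty set $S$ of nodes, $\Delta_S=\lambda_e\E[T_S]$. In the three networks above, if node $v$ belongs to a cluster with parent $p$ and delay $D$, then
\begin{align}\label{eq:add}
\Delta_v=\Delta_p+\lambda_e D.
\end{align}
\end{theorem}

\begin{Proof}
Call version $\ell$ \emph{missing} if it has been generated and $N_i<\ell$ for all $i\in S$. Then $\Delta_S(t)$ is the number of versions missing at time $t$. When version $\ell$ is generated, the set $\{i:N_i\ge\ell\}$ equals $\{s\}$. Afterwards, it gains a node $j$ exactly when a link from one of its members to $j$ fires. Thus, this set spreads just as the rumor does. The links are stationary and independent of $N_s$, so, given the generation times, a version generated at time $u\le t$ is missing at time $t$ with probability $\Prob(T_S>t-u)$. Summing over the versions, which are generated at rate $\lambda_e$, gives
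\begin{align}
\E[\Delta_S(t)]=\lambda_e\int_0^t\Prob(T_S>t-u)\,du\;\longrightarrow\;\lambda_e\E[T_S]\qquad(t\to\infty).
\end{align}

The rumor can enter the cluster only through $p$, so no member is informed at time $T_p$. After this stopping time, the links fire as fresh Poisson processes. Hence $\E[T_v]=\E[T_p]+D$, which gives (\ref{eq:add}).
\end{Proof}

It remains to bound $D$ for each topology. In the three theorems below, the cluster heads are disconnected.

\subsection{Disconnected Clusters}

A member of a disconnected cluster can only wait for the link from its parent, so
\begin{align}\label{eq:disc}
D=\frac{k}{\mu}.
\end{align}
In particular, each cluster head has average version age $\lambda_e m/\lambda_s$.

\begin{theorem}
With disconnected clusters and $m=\Theta(\sqrt n)$, every user has average version age $O(\sqrt n)$.
\end{theorem}

Indeed, (\ref{eq:add}) and (\ref{eq:disc}) give $\Delta_v=O(m+k)$, and $k=O(\sqrt n)$.

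\subsection{Ring Clusters}

\begin{lemma}\label{lem:ring}
A uni-directional or bi-directional $(k,\mu,\gamma)$-ring satisfies $D\le\left(\frac1\mu+\frac2\gamma\right)\sqrt k$.
\end{lemma}

\begin{Proof}
Let $r=\lceil\sqrt k\,\rceil\le k$, and consider a member $v$ together with the $r-1$ members that precede it on the ring. The parent first updates one of these $r$ nodes after mean time $k/(r\mu)$. From that node, a path of at most $r-1$ links leads to $v$, and each link has rate at least $\gamma/2$. Wait for these links to fire one after another. By memorylessness, each wait has mean at most $2/\gamma$, and at the end $v$ is informed. Therefore
\begin{align}
D\le\frac{k}{r\mu}+\frac{2(r-1)}{\gamma}\le\frac{\sqrt k}{\mu}+\frac{2\sqrt k}{\gamma}.
\end{align}
\end{Proof}

\begin{theorem}
With ring clusters and $m=\Theta(n^{1/3})$, every user has average version age $O(n^{1/3})$.
\end{theorem}

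Here (\ref{eq:add}) and Lemma~\ref{lem:ring} give $\Delta_v=O(m+\sqrt k)$, and $k=O(n^{2/3})$.

\subsection{Fully Connected Clusters}

A cluster with one member has $D=1/\mu$. For larger clusters, let $H_k=\sum_{j=1}^k 1/j$.

\begin{lemma}\label{lem:full}
A fully connected $(k,\mu,\gamma)$-cluster with $k\ge2$ satisfies
\begin{align}\label{eq:full}
D=\sum_{j=0}^{k-1}\frac{1}{\mu+\frac{k}{k-1}j\gamma}\le\frac1\mu+\frac{H_{k-1}}{\gamma}.
\end{align}
\end{lemma}

\begin{Proof}
While exactly $j$ members are informed, each of the other $k-j$ receives the rumor at rate $\rho_j=\frac{\mu}{k}+\frac{j\gamma}{k-1}$. This phase has mean length $1/((k-j)\rho_j)$, and $k-j$ members wait through it. It therefore contributes $1/\rho_j$ to the mean total waiting time of the members, which is $kD$. Hence $D=\sum_{j=0}^{k-1}1/(k\rho_j)$. For the inequality, bound the term with index $j\ge1$ by $1/(j\gamma)$.
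\end{Proof}

\begin{theorem}
With fully connected clusters and $m=O(\log n)$, every user has average version age $O(\log n)$.
\end{theorem}

This holds because (\ref{eq:add}) and Lemma~\ref{lem:full} give $\Delta_v=O(m+\log k)$. No relation between $\lambda_c$ and $\lambda$ is required.

\section{Version Age with Connected Cluster Heads}\label{sec:heads}

The heads now form a ring cluster. By (\ref{eq:add}) and Lemma~\ref{lem:ring}, each head has average version age $O(\sqrt m)$.

\begin{theorem}
When the cluster heads form a ring, every user has average version age
\begin{enumerate}
\item $O(n^{1/3})$ for disconnected clusters and $m=\Theta(n^{2/3})$;
\item $O(n^{1/4})$ for ring clusters and $m=\Theta(\sqrt n)$;
\item $O(\log n)$ for fully connected clusters and $m=O(\log^2 n)$.
\end{enumerate}
\end{theorem}

\begin{Proof}
By (\ref{eq:add}), a user's average version age exceeds that of its head by $\lambda_eD$. By (\ref{eq:disc}) and Lemmas~\ref{lem:ring} and \ref{lem:full}, the totals are $O(\sqrt m+k)$, $O(\sqrt m+\sqrt k)$ and $O(\sqrt m+\log k)$, respectively. Substitute $k\le2n/m$.
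\end{Proof}

\section{Version Age in a Hierarchy of Rings}\label{sec:hier}

\begin{theorem}\label{thm:hier}
In a hierarchy with at most $h$ levels and rings of at most $k$ users, every user satisfies
\begin{align}\label{eq:hier}
\Delta_v\le\lambda_e h\left(\frac{1}{\min\{\lambda_s,\lambda_b\}}+\frac{2}{\lambda_a}\right)\sqrt k.
\end{align}
Consequently, for fixed $h$, average version age $O(n^{1/(2h)})$ is achievable at all levels simultaneously.
\end{theorem}

\begin{Proof}
Apply (\ref{eq:add}) and Lemma~\ref{lem:ring} to each of the at most $h$ rings between the source and $v$. Every ring has $\mu\ge\min\{\lambda_s,\lambda_b\}$ and $\gamma\ge\lambda_a$, which gives (\ref{eq:hier}). If $n=k+k^2+\cdots+k^h$ for an integer $k$, use rings of equal size $k\le n^{1/h}$. For any other $n$, start from the full hierarchy with $k=\lceil n^{1/h}\rceil$, which has at least $n$ users. Delete childless users, closing up their rings, until $n$ remain.
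\end{Proof}

This completes the proof of Table~\ref{tab:main}.

\section{Exact Expressions and Numerical Results}\label{sec:exact}

The finer statements of \cite{BBU} also follow from Theorem~\ref{thm:count}.

\subsection{The Subset Recursion}

Let $S$ be a nonempty set of heads or users, and put $q_S(t)=\Prob(T_S>t)$. For $i\notin S$, including $i=s$, let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. Node $i$ is informed while $S$ is not with probability $q_S(t)-q_{S\cup\{i\}}(t)$, and it then informs $S$ at rate $\lambda_i(S)$. Thus
\begin{align}
-q_S'(t)=\sum_{i\notin S}\lambda_i(S)\left(q_S(t)-q_{S\cup\{i\}}(t)\right).
\end{align}
All the means $\E[T_S]$ are finite by Section~\ref{sec:comm}. Integrating over $[0,\infty)$ and applying Theorem~\ref{thm:count}, we obtain the recursion of \cite{Yates21},
\begin{align}\label{eq:rec}
\lambda_e=\sum_{i\notin S}\lambda_i(S)\left(\Delta_S-\Delta_{S\cup\{i\}}\right).
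\end{align}
If $S$ lies in a cluster with parent $p$, then $T_{S\cup\{p\}}=T_p$, and so $\Delta_{S\cup\{p\}}=\Delta_p$. Solving (\ref{eq:rec}) for $\Delta_S$ then gives \cite[Theorems~1 and 8]{BBU}.

\subsection{Leading Constants}

The next lemma is the ring formula of \cite{BBU}. We justify its Gaussian approximation by dominated convergence.

\begin{lemma}\label{lem:const}
Let $\epsilon=\mu/(k\gamma)$ and $b_j=\prod_{i=1}^j(1+i\epsilon)^{-1}$, with $b_0=1$. Both types of $(k,\mu,\gamma)$-ring have
\begin{align}\label{eq:ringexact}
D=\frac1\gamma\sum_{j=1}^{k-1}b_j+\frac{b_{k-1}}{\mu}.
\end{align}
For fixed $\mu$ and $\gamma$, we have $D\sim\sqrt{\pi k/(2\mu\gamma)}$ as $k\to\infty$.
\end{lemma}

\begin{Proof}
Take the parent as the source, and let $D_j$ be the mean time for the rumor to reach an arc of $j$ members. Then $D_1=D$ and $D_k=1/\mu$. For $j<k$, the arc receives gossip at total rate $\gamma$, from nodes that extend it to an arc of $j+1$ members. So (\ref{eq:rec}) reads $D_j=(1/\gamma+D_{j+1})/(1+j\epsilon)$, and iterating gives (\ref{eq:ringexact}).

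Next, write
\begin{align}
\sqrt\epsilon\sum_{j=1}^{k-1}b_j=\int_0^{(k-1)\sqrt\epsilon}b_{\lceil x/\sqrt\epsilon\,\rceil}\,dx.
\end{align}
As $k\to\infty$, we have $\epsilon\to0$ and $(k-1)\sqrt\epsilon\to\infty$. The integrand tends to $e^{-x^2/2}$, since $-\ln b_j=\epsilon j(j+1)/2+O(\epsilon^2j^3)$. It is at most $1/(1+x^2/2)$, since $1/b_j\ge1+\epsilon j(j+1)/2$. By dominated convergence, the integral tends to $\sqrt{\pi/2}$. The last term in (\ref{eq:ringexact}) is at most $1/\mu$, and the claim follows.
\end{Proof}

For fully connected clusters, inserting $j\le\frac{k}{k-1}j\le j+1$ into (\ref{eq:full}) shows that $D=\gamma^{-1}\ln k+O(1)$ for fixed rates. When $\mu=\gamma=\lambda$, the $j$th term of $\lambda D$ equals $1$ for $j=0$, and lies between $\frac{k-1}{k(j+1)}$ and $\frac1{j+1}$ for $j\ge1$. Hence
\begin{align}
\frac1k+\frac{k-1}{k}H_k\le\lambda D\le H_k.
\end{align}
Together with (\ref{eq:add}), this implies both bounds in \cite[Lemma~3]{BBU}.

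\subsection{Matching Lower Bounds}

We now know that the three topologies have delays $\Theta(k)$, $\Theta(\sqrt k)$ and $\Theta(1+\ln k)$. Suppose that the clusters have equal sizes, so that $mk=n$. For $a,b>0$, either $m\ge n^{b/(a+b)}$ or $k\ge n^{a/(a+b)}$, and thus $m^a+k^b\ge n^{ab/(a+b)}$. Also, $m+\ln k\ge\sqrt m+\ln k\ge\ln n$. By (\ref{eq:add}), no choice of $m$ improves an order in the first two rows of Table~\ref{tab:main}.

In an $h$-level hierarchy with sizes $k_1,\ldots,k_h$, we have $n\le hk_1\cdots k_h$, so some $k_i$ is at least $(n/h)^{1/h}$. For fixed $h$, the users at the last level therefore have average version age $\Omega(n^{1/(2h)})$.

\subsection{Numerical Results}

As a check, Table~\ref{tab:num} evaluates (\ref{eq:add}) using (\ref{eq:disc}), (\ref{eq:full}) and (\ref{eq:ringexact}), for the parameters of \cite[Table~II]{BBU}. All six totals agree with the values reported there.

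\begin{table}[h]
\small\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{disconnected heads} & \multicolumn{2}{c|}{ring of heads}\\ \hline
cluster & $k$ & $\Delta_p+\lambda_eD$ & $k$ & $\Delta_p+\lambda_eD$\\ \hline
disconnected & 10 & $1.2000+1.0000=2.2000$ & 4 & $0.9269+0.6667=1.5936$\\ \hline
ring & 15 & $0.8000+0.9729=1.7729$ & 5 & $0.8134+0.6231=1.4365$\\ \hline
fully connected & 20 & $0.6000+1.1111=1.7111$ & 5 & $0.8134+0.6157=1.4291$\\ \hline
\end{tabular}
\caption{Average version age of a user for $n=120$, $\lambda_e=\lambda=1$, $\lambda_s=\lambda_c=10$, $\lambda_{ca}=4$ and $\lambda_{cb}=6$.}
\label{tab:num}
\end{table}

\section{Discussion \& Conclusion}\label{sec:conc}

Counting missing versions turns the average version age into the mean delay of one rumor. In a clustered network, that delay is a sum of one term per level, of order $k$, $\sqrt k$ or $\log k$ according to the topology. Balancing these terms gives every scaling law of \cite{BBU}.

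The argument never compares different branches of the network, so (\ref{eq:add}) still holds when the clusters differ in size, rates and topology. It may therefore be useful for allocating update rates among clusters of different types, a question raised in \cite{BBU}.

\end{document}
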